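# AN EXACT BILINEAR DECOMPOSITION METHOD FOR OPTIMIZATION OVER THE EFFICIENT SET OF A VECTOR AFFINE FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function over the efficient or weakly efficient set of $p$ affine fractional criteria on a polytope with $q$ given vertices. For fixed $p\ge2$ and rational data of bit length at most $L$, where $L\ge\log_2q$, both problems are solved exactly in $O(q^{p-1}L^{O(1)})$ bit operations, and attainment of the infimum is decided. The method splits each problem into $O(q^{p-1})$ bilinear programs of bounded size. This order is optimal for decompositions that cover the efficient outcomes using boundedly many vertices per piece. When $p$ varies, the decision problems are $\exists\mathbb R$-complete and W[1]-hard in $p$, even on a simplex.

*Key words and phrases.* Affine fractional criteria, efficient set, bilinear programming, exact algorithm, complexity.

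## 1. Introduction

Let $X\subset\mathbb R^n$ be a nonempty polytope, let $p\ge2$, and let $N_i,D_i$ be affine functions with $D_i>0$ on $X$. They define the vector affine fractional problem

$$(VP)\qquad V\min\{F(x)=(f_1(x),\dots,f_p(x))\mid x\in X\},\qquad f_i=N_i/D_i .$$

A point $x\in X$ is *efficient* if no $y\in X$ has $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is *weakly efficient* if no $y\in X$ has $F(y)<F(x)$. Vector inequalities are read componentwise. Writing $E(F,X)$ and $WE(F,X)$ for the two sets, we study

$$(P)\qquad f_*=\inf\{d^Tx\mid x\in E(F,X)\},$$

$$(WP)\qquad w_*=\min\{d^Tx\mid x\in WE(F,X)\}.$$

Both sets are nonempty. The second is compact, but the first need not be closed.

For linear criteria some vertex of $X$ is optimal, so one linear program per vertex solves either problem. If $X$ is given by inequalities, the linear case is already NP-hard (see, e.g., [16]). For fractional criteria there may be no optimal vertex, and a list of the vertices no longer settles the matter.

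Choo and Atkins [5] treated two fractional criteria parametrically. Malivert [11] characterized efficiency by multipliers and proposed a penalty scheme, and Tuyen and Muu [18] gave a biconvex approximation method. Our starting point is the paper of Muu and Tuyen [13]. Their main result, [13, Theorem 3.1], assumes that the vertices of $X$ are known. It asserts that a Lagrangian branch-and-bound algorithm either stops at an $\varepsilon$-optimal solution of $(WP)$ or converges to $w_*$. No rate is given. Problem $(P)$ is assumed to have a solution and is approached through an infinite sequence of auxiliary problems. Le Thi, Pham Dinh, Nam and Muu [10] later gave a local method and a further branch-and-bound method. To our knowledge, no polynomial worst-case bound has been published for either problem with three or more fractional criteria.

In this paper we keep the hypothesis of known vertices, take the data to be rational, and obtain the following.

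- Convergence is replaced by finite termination at the exact optimal value, for $(P)$ as well as $(WP)$. For fixed $p$ and $q$ vertices, the cost is of order $q^{p-1}$ times a polynomial in $\log q$ and the bit length. Neither nondegeneracy nor solvability of $(P)$ is assumed (Theorem 3.1).
- Any decomposition that covers the efficient outcomes with boundedly many vertices per piece needs $\Omega(q^{p-1})$ pieces in the worst case (Theorem 5.1).
- Unless FPT = W[1], the exponent of $q$ must grow with $p$ for every algorithm that is polynomial in the bit length, even an approximate one (Theorem 5.2). For variable $p$ the exact decision problems are complete for the existential theory of the reals (Theorem 5.3).

We also show that [13, Theorem 3.1] can fail as stated, so a change of method is needed even for convergence.

The method works with a polytope of multipliers of dimension $2p-1$, a fractional counterpart of the dual polyhedron of Heyde and Löhne [7]. The objective is put into a perturbation of this polytope. Thus it costs no additional dimension, and the exponent $p-1$ holds for degenerate data too. The enumeration of multiplier bases is also familiar in linear bilevel programming, where Buchheim and Duer [4] study the dependence of the running time on a fixed dimension.

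Section 2 contains the counterexample and the tools we use. Section 3 presents the algorithm and the main theorem. Section 4 extends it to polytopes given by inequalities. Section 5 proves the lower bounds, and Section 6 gives two illustrations.

## 2. Preliminaries

As in [13], a feasible point $x$ is called *$\varepsilon$-optimal* if $d^Tx$ exceeds the optimal value by at most $\varepsilon(|d^Tx|+1)$. We first show what goes wrong when one branches on the weights of the criteria.

**Example 2.1.** Let

$$X=\{x\in\mathbb R^2_+\mid x_1+x_2\le1\},\qquad F(x)=(2(x_1-x_2),\ x_2-x_1),\qquad d=(1,1).$$

Every point of $X$ is efficient, so $w_*=0$. For a weight $\lambda\ge0$ with $\lambda_1+\lambda_2=1$, the upper bound $\phi(\lambda)$ of [13] is the least value of $d^Tx$ among the minimizers of $(2\lambda_1-\lambda_2)(x_1-x_2)$ on $X$. Hence $\phi(\lambda)=0$ if $\lambda_1=1/3$, and $\phi(\lambda)=1$ otherwise.

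Run Algorithm LB of [13] from an endpoint of the weight interval, with midpoint bisection, as in the example of that paper. It evaluates $\phi$ only at dyadic weights, so every incumbent has value $1$. For $\varepsilon<1/2$ no incumbent is $\varepsilon$-optimal. Thus [13, Theorem 3.1] fails whether or not the run stops. Its proof uses the continuity of $\phi$, which does not hold here.

From now on, except in Section 4, $X=\operatorname{conv}\{v^1,\dots,v^q\}$. Put

$$c(x)=(N(x),D(x))\in\mathbb R^{2p},\qquad c^k=c(v^k),\qquad d_k=d^Tv^k .$$

The input is the table of the rational vectors $(c^k,d_k)$. The integer $L\ge\max\{2,\log_2q\}$ bounds the bit length of each entry. Points of $X$ are returned as convex combinations of the $v^k$, so $n$ plays no further role.

We call $w=(\lambda,\nu)\in\mathbb R^p\times\mathbb R^p$ a *certificate* of $x\in X$ if $\lambda\ge0$, $\lambda\neq0$, and

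$$\langle w,c^k\rangle\ge0\qquad(k=1,\dots,q),\tag{1}$$

$$\lambda_iN_i(x)+\nu_iD_i(x)=0\qquad(i=1,\dots,p).\tag{2}$$

The next statement is a form of Malivert's criterion [11].

**Proposition 2.1.** *A point $x\in X$ is weakly efficient if and only if it has a certificate. It is efficient if and only if it has a certificate with $\lambda>0$.*

*Proof.* The affine function $\psi_i(y)=N_i(y)-f_i(x)D_i(y)$ has the sign of $f_i(y)-f_i(x)$ on $X$. So $x$ is (weakly) efficient for $F$ exactly when it is so for $\psi$. By the weighted-sum theorem of linear vector optimization (see [8] for the efficient case), this means that $\sum_i\lambda_i\psi_i\ge0$ on $X$ for some $\lambda>0$, or for some nonzero $\lambda\ge0$ in the weak case. Condition (2) says that $\nu_i=-\lambda_if_i(x)$, and then $\sum_i\lambda_i\psi_i(y)=\langle w,c(y)\rangle$. This function is nonnegative on $X$ if and only if (1) holds. □

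Summing (2) gives $\langle w,c(x)\rangle=0$. So if $w$ certifies a convex combination $x=\sum_k\zeta_kv^k$, then

$$\langle w,c^k\rangle=0\quad\text{whenever }\zeta_k>0.\tag{3}$$

We shall use three known results.

**(A)** A polytope of dimension $2p-1$ with at most $Q$ facets has at most $2\binom{Q-p}{p-1}$ vertices (McMullen [12]).

**(B)** Let a simple polytope of fixed dimension $m$, with $V$ vertices, be given by $Q$ inequalities and an interior point. Its vertices and their active constraints can be listed in $O(Q\log Q)$ arithmetic operations if $m=3$ (Preparata and Hong [15]), and in $O(Q^2+V\log Q)$ operations in general (Seidel [17]). These algorithms are applied to the polar polytope. They evaluate only rational functions of bounded degree in boundedly many input coefficients.

**(C)** Let a bounded set $Z$ be defined by a fixed number of polynomial equations and strict or weak inequalities, of fixed degree and in a fixed number of variables. Let $\ell$ be linear, and let all coefficients be rational of bit length at most $\tau$. In $O(\tau^{\kappa_0})$ bit operations, with $\kappa_0$ an absolute constant, one can test whether $Z$ is empty. If it is not, one can within the same bound find a point of $Z$, compute $\inf_Z\ell$, decide whether it is attained, and find a minimizer if there is one. The outputs are real algebraic numbers, given by polynomials and isolating intervals, and can be compared within the same bound. This follows from quantifier elimination, which describes $\ell(Z)$, and the computation of sample points [3, Chapters 10, 13 and 14].

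## 3. Solution method

In this section $p$ is fixed, and the constants in $O(\cdot)$ may depend on it. We treat $(P)$ and $(WP)$ together and write $v_*$ for the optimal value of the problem being solved.

### The multiplier polytope

Let $\mathcal H=\{(\lambda,\nu)\mid\sum_i\lambda_i=1\}$, an affine space of dimension $m=2p-1$. Choose an integer $M>\max_{i,k}|f_i(v^k)|$ of bit length $O(L)$. Put $Q=q+3p$ and define affine functions $g_1,\dots,g_Q$ on $\mathcal H$ as follows. For $k\le q$ let $g_k(w)=\langle w,c^k\rangle$. The remaining functions are $\lambda_i$, $M-\nu_i$ and $M+\nu_i$, for $i=1,\dots,p$. Set

$$W=\{w\in\mathcal H\mid g_j(w)\ge0,\ j=1,\dots,Q\}.$$

The point $w^0$ with $\lambda_i=1/p$ and $\nu_i=M/p$ satisfies all these inequalities strictly. Every certificate can be scaled to lie in $\mathcal H$. It then belongs to $W$ and has $|\nu_i|<M$, because $f_i(x)$ is a weighted mean of the numbers $f_i(v^k)$.

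### Perturbation by the objective

For $\alpha\in\mathbb R$ put $h_k(\alpha)=d_k-\alpha$ if $k\le q$, and $h_j(\alpha)=0$ if $j>q$. For $\eta>0$ let

$$\rho_j(\alpha,\eta)=\eta\,h_j(\alpha)+\sum_{s=0}^m j^s\eta^{s+2},$$

$$W(\alpha,\eta)=\{w\in\mathcal H\mid g_j(w)+\rho_j(\alpha,\eta)\ge0,\ j=1,\dots,Q\}.$$

The first-order term carries the objective. The higher terms only break ties, in the manner of [6].

A *basis* is a set $B$ of $m$ indices such that $(g_i)_{i\in B}$ is an affine coordinate system on $\mathcal H$. Let $w_B$ be the point at which these coordinates vanish, and let $w_B(\alpha,\eta)$ be the point at which they equal $-\rho_i(\alpha,\eta)$. Then $w_B(\alpha,\eta)\to w_B$ as $\eta\to0$.

For $j\notin B$ write $g_j=a_{j0}+\sum_{i\in B}a_{ji}g_i$. The slack of the $j$th perturbed inequality at $w_B(\alpha,\eta)$ is

$$a_{j0}+\eta\Big(h_j(\alpha)-\sum_{i\in B}a_{ji}h_i(\alpha)\Big)+\sum_{s=0}^m\eta^{s+2}\Big(j^s-\sum_{i\in B}a_{ji}i^s\Big).\tag{4}$$

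This is a nonzero polynomial in $\eta$, since the Vandermonde matrix on the $m+1$ nodes $B\cup\{j\}$ is nonsingular. Let $\mathcal B(\alpha)$ be the set of bases for which the lowest nonzero coefficient of (4) is positive for every $j\notin B$.

The coefficient of $\eta$ in (4) is an affine function of $\alpha$. We call $\alpha$ *critical* if it is the root of one of these functions that is not constant.

**Lemma 3.1.** (i) *For all small $\eta>0$, the set $W(\alpha,\eta)$ is a simple polytope with interior point $w^0$. Its vertices are the points $w_B(\alpha,\eta)$, $B\in\mathcal B(\alpha)$, and exactly the constraints in $B$ are active at $w_B(\alpha,\eta)$. Moreover, $w_B\in W$ for $B\in\mathcal B(\alpha)$.*

(ii) *The set $\mathcal B(\alpha)$ has $O(q^{p-1})$ elements. If $\alpha$ is rational of bit length $O(L)$, it can be listed in $O(q^{p-1}L^{O(1)})$ bit operations.*

(iii) *The set $\mathcal B(\alpha)$ is constant on every interval free of critical values. One can compute an integer $K=O(L)$ such that distinct critical values differ by at least $2^{-K}$.*

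*Proof.* (i) For small $\eta$, each polynomial (4) has the sign of its lowest nonzero coefficient, and all slacks at $w^0$ are positive. The set $W(\alpha,\eta)$ is bounded, and each of its vertices is determined by a basis. This gives the description of the vertices and their active constraints. If $B\in\mathcal B(\alpha)$, then $g_j(w_B)=a_{j0}\ge0$ for all $j\notin B$.

(ii) The count follows from (A). By Cramer's rule we can compute in advance a bound $K'=O(L)$ such that every nonzero coefficient of (4), and of the slacks at $w^0$, has absolute value in $[2^{-K'},2^{K'}]$. At $\eta=2^{-2K'-2}$ the lowest nonzero term exceeds the sum of the others in absolute value, so (i) holds. We apply (B) to this rational polytope. The number of arithmetic operations is $O(q\log q)$ for $p=2$ and $O(q^2+q^{p-1}\log q)$ for $p\ge3$, on numbers of $O(L)$ bits.

(iii) On such an interval every coefficient of (4) has constant sign. By Cramer's rule the critical values are rationals with denominators at most $2^{O(L)}$, which gives the separation. □

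### Bilinear subproblems

If an index set $I$ is contained in some member of $\mathcal B(\alpha)$, let $B(I)$ be the lexicographically first such member. Take $B\in\mathcal B(\alpha)$ and an ordering $j_1,\dots,j_m$ of $B$. Put $I_s=\{j_1,\dots,j_s\}$ and

$$J=B\cap\{1,\dots,q\},\qquad \Delta=\operatorname{conv}\{w_{B(I_s)}\mid s=0,\dots,m\}\subset W.$$

We call the pair $(J,\Delta)$ a *cell*. The family $\mathcal C(\alpha)$ of all cells depends only on $\mathcal B(\alpha)$ and has $O(q^{p-1})$ members. With $X_J=\operatorname{conv}\{v^k\mid k\in J\}$, the subproblem of a cell is

$$(B_{J,\Delta})\qquad\inf\{d^Tx\mid x\in X_J,\ (\lambda,\nu)\in\Delta,\ \lambda_iN_i(x)+\nu_iD_i(x)=0,\ i=1,\dots,p\}.$$

When solving $(P)$ we add the constraint $\lambda>0$.

Written in the convex weights of $x$ and $w$, this is a bilinear program with at most $4p-1$ variables and $O(p)$ constraints. By Proposition 2.1, each of its feasible points $x$ is feasible for the original problem. The next lemma supplies the converse that we need.

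**Lemma 3.2.** *Let $\alpha\in\mathbb R$, and let $w\in\mathcal H$ be a certificate of $x\in X$. There are a cell $(J,\Delta)\in\mathcal C(\alpha)$ and a point $x'\in X_J$ such that $w\in\Delta$, $w$ certifies $x'$, $F(x')\le F(x)$, and*

$$d^Tx'-\gamma\le\frac{D_1(x')}{D_1(x)}\,(d^Tx-\gamma)\tag{5}$$

*for every $\gamma$ in the closure of $R(\alpha)=\{\alpha'\mid\mathcal B(\alpha')=\mathcal B(\alpha)\}$.*

*Proof.* *Construction of $x'$.* Fix a small $\eta$, and let $w_B(\alpha,\eta)$ be a vertex minimizing $\langle\cdot,c(x)\rangle$ over $W(\alpha,\eta)$. In the coordinates given by $B$,

$$\langle z,c(x)\rangle=\xi_0+\sum_{j\in B}\xi_jg_j(z)\qquad(z\in\mathcal H).\tag{6}$$

Only the constraints in $B$ are active at this vertex, so optimality gives $\xi_j\ge0$ for $j\in B$. Also $\xi_0=\langle w_B,c(x)\rangle\ge0$, since $w_B\in W$.

At $z=w$ the left side of (6) vanishes and all terms on the right are nonnegative. Hence $\xi_0=0$ and

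$$g_j(w)=0\quad\text{for all } j\in I:=\{j\in B\mid\xi_j>0\}.\tag{7}$$

In particular, $I$ contains none of the constraints $M\pm\nu_i\geq 0$. So (6) is an identity between linear functions on $\mathcal H$, and $\mathcal H$ spans $\mathbb R^{2p}$. With $J_0=I\cap\{1,\dots,q\}$ we obtain

$$c(x)=\sum_{k\in J_0}\xi_kc^k+(\sigma,0),\qquad\sigma\in\mathbb R^p_+,\qquad\lambda_i\sigma_i=0\ \text{ for all } i .$$

Since $D(x)>0$, the set $J_0$ is not empty. Put $t=1/\sum_{k\in J_0}\xi_k$ and $x'=t\sum_{k\in J_0}\xi_kv^k$. Then

$$N(x')=t\,(N(x)-\sigma),\qquad D(x')=t\,D(x).$$

Therefore $F(x')\le F(x)$, equations (2) hold at $x'$, and $t=D_1(x')/D_1(x)$.

*Proof of (5).* Let $\gamma\in R(\alpha)$, and write $x=\sum_k\zeta_kv^k$ as a convex combination. Since $B\in\mathcal B(\gamma)$, the point $z=w_B(\gamma,\eta)$ belongs to $W(\gamma,\eta)$ for all small $\eta$. By (6),

$$-\sum_{k=1}^q\zeta_k\rho_k(\gamma,\eta)\le\sum_{k=1}^q\zeta_kg_k(z)=\langle z,c(x)\rangle=-\sum_{j\in I}\xi_j\rho_j(\gamma,\eta).$$

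Dividing by $\eta$ and letting $\eta\to0$ gives

$$\sum_{k\in J_0}\xi_k(d_k-\gamma)\le d^Tx-\gamma.$$

Multiplication by $t$ gives (5). As $x'$ does not depend on $\gamma$, the inequality extends to the closure of $R(\alpha)$.

*Choice of the cell.* Let $G_I(\eta)$ be the face of $W(\alpha,\eta)$ on which the constraints in $I$ are active. Its vertices correspond to the bases $B'\in\mathcal B(\alpha)$ that contain $I$. We claim that

$$w\in\operatorname{conv}\{w_{B'}\mid I\subset B'\in\mathcal B(\alpha)\}.\tag{8}$$

Otherwise some affine function $\ell$ satisfies $\ell(w)<\ell(w_{B'})$ for all these bases. Choose $B'$ so that $w_{B'}(\alpha,\eta)$ minimizes $\ell$ on $G_I(\eta)$, and write

$$\ell=\ell(w_{B'})+\sum_{j\in B'}b_jg_j.$$

Optimality gives $b_j\ge0$ for $j\in B'\setminus I$. Together with (7) and $w\in W$, this yields $\ell(w)\ge\ell(w_{B'})$, a contradiction.

By (8), there are points $z(\eta)\in G_I(\eta)$ that tend to $w$ as $\eta\to0$.

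A polytope of positive dimension is the union, over its facets, of the convex hulls of the facet and one fixed point of the polytope. Apply this to $G_I(\eta)$ with the point $w_{B(I)}(\alpha,\eta)$. The facets have the form $G_{I\cup\{j\}}(\eta)$, so we may repeat the argument on them. It follows that $G_I(\eta)$ is covered by the sets

$$\operatorname{conv}\{w_{B(I_s)}(\alpha,\eta)\mid |I|\le s\le m\},$$

taken over the chains $I=I_{|I|}\subset\dots\subset I_m\in\mathcal B(\alpha)$ with $|I_s|=s$.

There are finitely many chains, so one of them serves for $z(\eta)$ along a sequence $\eta\to0$. For this chain, passing to the limit gives $w\in\operatorname{conv}\{w_{B(I_s)}\mid |I|\le s\le m\}$. Order $I_m$ by listing $I$ first and then following the chain. The resulting cell satisfies $w\in\Delta$ and $J_0\subset J$. □

Let $\beta(\alpha)$ be the least of the values of $(B_{J,\Delta})$ over $(J,\Delta)\in\mathcal C(\alpha)$, an infeasible subproblem having value $+\infty$. We always have $\beta(\alpha)\ge v_*$. Lemma 3.2 preserves the certificate, and hence the condition $\lambda>0$. Applying it with $\gamma=\alpha$, we obtain for both problems

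$$\beta(\alpha)<\alpha\iff v_*<\alpha.\tag{9}$$

We can now state the algorithm.

**Algorithm BD** (bilinear decomposition)

*Initialization.* Set $a=\min_kd_k$ and $b=1+\max_kd_k$. Compute $K$ as in Lemma 3.1(iii).

*Step 1* (bisection). While $b-a\ge2^{-K}$, put $\alpha=(a+b)/2$, construct $\mathcal C(\alpha)$, and compute $\beta(\alpha)$ by (C). If $\beta(\alpha)<\alpha$, set $b=\alpha$. Otherwise set $a=\alpha$.

*Step 2* (decomposition). Solve the subproblems of all cells in $\mathcal C(a)\cup\mathcal C(b)$ by (C). Let $\beta_*$ be the least of their values.

*Step 3* (output). Return $\beta_*$. If some subproblem attains $\beta_*$, return its minimizer. Otherwise report that the infimum is not attained.

**Theorem 3.1.** *Fix $p\ge2$. Let $X$ be given as the convex hull of $q$ points, with rational data of bit length at most $L$ as in Section 2. Applied to $(P)$ or $(WP)$, Algorithm BD stops after $O(q^{p-1}L^\kappa)$ bit operations, where $\kappa$ is an absolute constant. Moreover:*

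(i) *The returned real algebraic number is the exact optimal value.*

(ii) *The algorithm returns a point if and only if the infimum is attained, which is always the case for $(WP)$. This point is a global optimal solution and is a convex combination of at most $2p-1$ of the $v^k$.*

(iii) *If $(P)$ has no optimal solution, then for any given $\varepsilon\in(0,1)$ an efficient point with $d^Tx<f_*+\varepsilon$ can be found in $O((L+\log(1/\varepsilon))^\kappa)$ further bit operations.*

*Proof.* By (9), the inequalities $a\le v_*<b$ hold throughout Step 1. At its end, $[a,b]$ contains at most one critical value. If it contains none, then $[a,b]\subset R(a)$. If it contains a critical value $\gamma_0$, then $[a,\gamma_0)\subset R(a)$ and $(\gamma_0,b]\subset R(b)$. Since $a<b$, in either case $v_*$ lies in the closure of $R(\alpha)$ for some $\alpha\in\{a,b\}$.

Apply Lemma 3.2 with this $\alpha$ and with $\gamma=v_*$. For every feasible point $x$ of the original problem, some subproblem of Step 2 has a feasible point $x'$ with

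$$0\le d^Tx'-v_*\le\frac{\max_kD_1(v^k)}{\min_kD_1(v^k)}\,(d^Tx-v_*).$$

Letting $x$ run through a minimizing sequence gives $\beta_*=v_*$. If $x$ is optimal, then $x'$ attains $\beta_*$. Conversely, a point attaining $\beta_*$ in a subproblem is feasible for the original problem, and hence optimal. This proves (i) and (ii).

For (iii), take a subproblem of value $f_*$ and a rational number $r\in(f_*,f_*+\varepsilon)$ of bit length $O(L+\log(1/\varepsilon))$. Add the constraint $d^Tx<r$ and find a feasible point by (C).

It remains to count operations. Step 1 makes $O(L)$ iterations, and every $\alpha$ has $O(L)$ bits. For each $\alpha$ we list $\mathcal B(\alpha)$ by Lemma 3.1(ii). We obtain all the bases $B(I)$ by sorting the $O(q^{p-1})$ pairs $(I,B)$ with $I\subset B$. We then solve $O(q^{p-1})$ subproblems of fixed size whose coefficients have $O(L)$ bits. The bound follows from (C). □

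**Remark 3.1.** For a given bit length, and up to logarithmic factors, the cost is linear in $q$ for two criteria and quadratic for three. The constant factor grows quickly with $p$. The theorem is a worst-case guarantee, and we make no claim about practical performance.

## 4. Vertex generation approach

Suppose now that the polytope is given as $X=\{x\ge0\mid Gx\le b\}$ and that all data are rational. This is the setting of [13, Theorem 4.1]. Both problems depend on $x$ only through

$$\pi(x)=(c(x),d^Tx)\in\mathbb R^{2p+1}.$$

It therefore suffices to generate one vertex of $X$ above each vertex of $Y=\pi(X)$. We do this by the convex hull method of Lassez and Lassez [9].

For an affine function $\ell$ on $\mathbb R^{2p+1}$, let $v(\ell)$ be the lexicographic minimizer of $(\ell(\pi(x)),\pi(x),x)$ over $X$. It is found by linear programming. It is a vertex of $X$, and $\pi(v(\ell))$ is a vertex of $Y$.

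**Algorithm GBD**

*Step 0.* Set $V=\{v(0)\}$.

*Step 1.* Describe $\operatorname{conv}\pi(V)$ by inequalities $\ell\ge0$, writing each equation as two inequalities.

*Step 2.* If $\ell(\pi(v(\ell)))<0$ for one of these inequalities, add $v(\ell)$ to $V$ and return to Step 1. Otherwise apply Algorithm BD to $\operatorname{conv}V$.

**Theorem 4.1.** *For fixed $p$ and rational data, Algorithm GBD computes the exact value of $(P)$ or $(WP)$, and an optimal solution whenever one exists. Its running time is polynomial in the input length and the number $r$ of vertices of $Y$.*

*Proof.* Each return to Step 1 adds a new vertex of $Y$, so there are at most $r$ rounds. Vertices of $X$ have polynomial bit length and the dimension $2p+1$ is fixed. Thus each round takes time polynomial in $r$ and the input length.

At the end $\pi(\operatorname{conv}V)=Y$. So $\operatorname{conv}V$ and $X$ yield the same pairs $(F(x),d^Tx)$. In particular, a point of $\operatorname{conv}V$ is (weakly) efficient there if and only if it is so in $X$. Theorem 3.1 completes the proof. □

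The number $r$ can be exponentially smaller than the number of vertices of $X$. The following consequence uses the standard count by edge directions (see [14]).

**Corollary 4.1.** *Fix $p$ and $s$. If the data are rational and $X$ is a box in $\mathbb R^n$ cut by $s$ linear inequalities, then $(P)$ and $(WP)$ are solvable exactly in polynomial time.*

*Proof.* An edge of $X$ is orthogonal to $n-1$ independent vectors among the $n+s$ constraint normals. So $X$ has at most $e=\binom{n+s}{s+1}$ edge directions. Each edge of $Y$ is parallel to the image of an edge of $X$. The hyperplanes through the origin orthogonal to the edges of $Y$ therefore divide $\mathbb R^{2p+1}$ into $O(e^{2p})$ open regions. The normal cone of each vertex of $Y$ contains one of these regions, and different vertices give different regions. Hence $r=O(e^{2p})$. □

## 5. Lower bounds

In all constructions of this section $X$ is a unit simplex, and certificates are not required to lie in $\mathcal H$.

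Let $T_1,\dots,T_p$ be finite nonempty sets of rationals in $[0,1)$. Use one coordinate $x_{it}$ for each $i$ and each $t\in T_i$, and define

$$H(x)=\sum_{i,t}(1+t^2)x_{it},\qquad N_i(x)=-\sum_{t\in T_i}x_{it},\qquad D_i(x)=H(x)-2\sum_{t\in T_i}t\,x_{it}.\tag{10}$$

At a vertex, $D_i$ equals $(1-t)^2$ or $1+t^2$, so it is positive. Put

$$\theta_i(x)=\frac1{H(x)}\sum_{t\in T_i}(1+t^2)x_{it}.$$

These numbers are nonnegative and sum to $1$. The construction uses the classical description of nearest points by tangents to a parabola.

**Lemma 5.1.** *For the criteria (10), $E(F,X)=WE(F,X)$. A point $x\in X$ belongs to this set if and only if, whenever $x_{it}>0$, the point $t$ is a nearest point of $T_i$ to $\theta_i(x)$. If, in addition, each $\theta_i(x)$ has a unique nearest point in $T_i$, then no other point of $X$ has the outcome $F(x)$.*

*Proof.* Let $w$ certify $x$, and put $\tau=\sum_i\nu_i$. At the vertex indexed by $(i,t)$,

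$$\langle w,c^{it}\rangle=\tau(1+t^2)-\lambda_i-2t\nu_i .$$

By (2), $\nu\ge0$. If $\tau=0$, then $\nu=0$, and (1) forces $\lambda=0$. So we may scale $w$ to have $\tau=1$. Then

$$\langle w,c^{it}\rangle=(t-\nu_i)^2+1-\nu_i^2-\lambda_i,\tag{11}$$

$$\lambda_iN_i(x)+\nu_iD_i(x)=H(x)\big(\nu_i-\theta_i(x)\big)+\sum_{t\in T_i}x_{it}\langle w,c^{it}\rangle.\tag{12}$$

By (2), (3) and (12), $\nu=\theta(x)$. By (1), (3) and (11), every $t$ with $x_{it}>0$ is nearest to $\nu_i$.

Conversely, suppose that the nearest point condition holds. Take

$$\nu=\theta(x),\qquad\lambda_i=1-\nu_i^2+\operatorname{dist}(\nu_i,T_i)^2.$$

Then $\lambda>0$, because $0\le\nu_i\le1$ and $1\notin T_i$. Identities (11) and (12) show that $w$ certifies $x$, so $x$ is efficient.

Finally, if $F(x')=F(x)$, the same $w$ certifies $x'$. Hence $\theta(x')=\theta(x)$. When the nearest points $t_i$ are unique, $x'$ is supported on the pairs $(i,t_i)$, with coordinates proportional to $\theta_i(x)/(1+t_i^2)$. The same is true of $x$, so $x'=x$. □

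We say that a family $\mathcal J$ of vertex sets *covers the efficient outcomes* if

$$F(E(F,X))\subset\bigcup_{J\in\mathcal J}F(X_J).$$

By Lemma 3.2, the $O(q^{p-1})$ sets $J$ occurring in any $\mathcal C(\alpha)$ have this property, and each has at most $2p-1$ elements. This order cannot be lowered.

**Theorem 5.1.** *Let $p\ge2$, $r\ge1$ and $q=(p-1)r+1$. There is a problem $(VP)$ on the simplex with $q$ vertices with the following property. Every family of sets of at most $s$ vertices that covers the efficient outcomes has at least $((q-1)/s)^{p-1}$ members.*

*Proof.* Take $T_i=\{j/(pr)\mid j=1,\dots,r\}$ for $i<p$, and $T_p=\{0\}$. For any choice of $t_i\in T_i$, put $\theta_i=t_i$ for $i<p$ and $\theta_p=1-\sum_{i<p}t_i>0$. Let $x$ be supported on the pairs $(i,t_i)$, with $x_{it_i}$ proportional to $\theta_i/(1+t_i^2)$.

By Lemma 5.1, $x$ is efficient and is the only point with its outcome. So its support is contained in a member of the family. There are $r^{p-1}$ such supports. By the arithmetic–geometric mean inequality, a set of at most $s$ vertices contains at most $(s/(p-1))^{p-1}$ of them. □

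Theorem 5.1 concerns decompositions. We do not prove that every algorithm needs time of order $q^{p-1}$. The next result does apply to all algorithms.

**Theorem 5.2.** *Let $p$ be part of the input and let $X$ be a unit simplex. Distinguishing $f_*=w_*=0$ from $f_*=w_*\ge1$ is NP-hard, and it is W[1]-hard with parameter $p$. Hence, unless FPT = W[1], no algorithm finds a $\frac13$-optimal solution of $(P)$ or $(WP)$ in time $C(p)(qL)^{O(1)}$ with $C$ computable.*

*Proof.* Consider the following problem: given finite nonempty sets $S_1,\dots,S_p$ of integers, are there $a_i\in S_i$ with $\sum_ia_i=0$? We recall the standard reduction of Clique to it (cf. [1]).

Take a graph on $\{1,\dots,n_0\}$ with at least one edge, and let $2\le k\le n_0$. Assign the first $k(k-1)$ powers of $n_0$ to the ordered pairs $i\ne j$ in $\{1,\dots,k\}$, and call them $R_{ij}$. Use the $p=k+\binom k2$ sets

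$$\Big\{u\sum_{j\ne i}R_{ij}\ \Big|\ 1\le u\le n_0\Big\}\ \ (i\le k),\qquad\{-uR_{ij}-u'R_{ji}\mid u,u'\text{ adjacent}\}\ \ (i<j).$$

In any sum of representatives, the coefficient of each $R_{ij}$ has absolute value less than $n_0$. So the sum vanishes only if all these coefficients do. This can be achieved exactly when the graph has a $k$-clique. The reduction takes polynomial time, so the zero-sum problem is NP-hard and W[1]-hard in $p$.

Now let $A\ge1$ be an integer bounding the absolute values in all the $S_i$. Put $\delta=1/(4p^2A)$ and use (10) with

$$T_i=\Big\{\frac1p+\delta\Big(a+\frac e{2p}\Big)\ \Big|\ a\in S_i,\ e\in\{-1,0,1\}\Big\}\subset(0,1).$$

Call the points with $e=0$ *central*. Let $d_{it}=0$ at central points and $d_{it}=4p$ at the others.

Suppose that $\sum_ia_i=0$. The central points $t_i=1/p+\delta a_i$ then sum to $1$. The point supported on the pairs $(i,t_i)$, with $x_{it_i}$ proportional to $t_i/(1+t_i^2)$, has $\theta_i(x)=t_i$. It is efficient by Lemma 5.1, and its cost is $0$.

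Suppose that there is no zero sum, and let $x$ be weakly efficient. Call an index $i$ *good* if some central point $1/p+\delta a_i$ is nearest to $\theta_i(x)$ in $T_i$. Because of the two neighbours of that point,

$$\Big|\theta_i(x)-\frac1p-\delta a_i\Big|\le\frac\delta{4p},\qquad\text{and so}\qquad\theta_i(x)\le\frac1p+\frac1{2p^2}.$$

If all indices were good, summation would give $|\sum_ia_i|\le1/4$, which is impossible. Hence the sum of $\theta_i(x)$ over the good indices is at most

$$(p-1)\Big(\frac1p+\frac1{2p^2}\Big)\le1-\frac1{2p}.$$

For the other indices, Lemma 5.1 puts all the mass on noncentral points. Since $H(x)\ge1$ and $1+t^2\le2$, the noncentral coordinates of $x$ sum to at least $1/(4p)$. Thus $d^Tx\ge1$.

A $\frac13$-optimal point has cost at most $1/2$ when the optimal value is $0$, so it distinguishes the two cases. □

Finally, we determine the exact complexity for variable $p$. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of a system of polynomial equations and inequalities over $\mathbb R$.

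**Theorem 5.3.** *Let $p$ be part of the input. Deciding whether some efficient point, or some weakly efficient point, satisfies $d^Tx\le0$ is $\exists\mathbb R$-complete, even on a unit simplex. Moreover, for every $p\ge8$ divisible by $4$ there is a rational instance in which $(P)$ and $(WP)$ are solvable and the coordinates of every optimal solution generate a field of degree at least $2^{p/4-1}$ over $\mathbb Q$.*

*Proof.* Membership follows from Proposition 2.1. By [2], it is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_iu_j=1$ has a solution in $[1/2,2]^r$. We allow the more general products $u_iu_j=u_k$, and write $u_iu_j=1$ in this form using a variable fixed at $1$.

Suppose there are $s$ product equations, and put $p'=r+s$ and $p=2p'$. For $u\in\mathbb R^r$ define $y(u)\in\mathbb R^{p'}$ by $y_i=u_i$ for $i\le r$, and by $y_{r+l}=u_j$ if the $l$th product equation is $u_iu_j=u_k$. Let $\hat c(u)\in\mathbb R^{2p}$ have numerator part $(y(u),-y(u))$ and all denominator entries equal to $1$.

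Let $C$ be the cone of all $(\lambda,\nu)$ satisfying:

- $\lambda_{p'+i}=\lambda_i$ and $\nu_{p'+i}=-\nu_i$ for $i\le p'$;
- $\lambda_i=\lambda_1$ and $\lambda_1/2\le-\nu_i\le2\lambda_1$ for $i\le r$;
- $-\nu_i=\lambda_1$ for each equation $u_i=1$;
- $\nu_i+\nu_j=\nu_k$ for each equation $u_i+u_j=u_k$;
- $\lambda_{r+l}=-\nu_i$ and $\nu_{r+l}=\nu_k$ for the $l$th product equation $u_iu_j=u_k$.

The first condition gives $\langle w,\hat c(u)\rangle=0$ for all $w\in C$ and all $u$. Write $C=\{w\mid\langle w,z^h\rangle\ge0\text{ for all }h\}$, with the finitely many rational vectors $z^h$ scaled to have entries in $[-1/2,1/2]$.

Let $a^0=0$, and let $a^1,\dots,a^r$ be $2r$ times the unit vectors of $\mathbb R^r$. Their convex hull contains $[1/2,2]^r$. Give the simplex $X$ one vertex of cost $0$ for each vector $\hat c(a^k)$, and one vertex of cost $1$ for each vector $\hat c(a^k)+z^h$. Let $c$ be the linear map taking these values at the vertices. All denominators are at least $1/2$. A point $x$ of cost $0$ has $c(x)=\hat c(u(x))$, where $u(x)=\sum_kx_ka^k$.

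Suppose that $u$ solves the system, and choose $x$ of cost $0$ with $u(x)=u$. Put $\lambda_i=1$ for $i\le r$, and $\lambda_{r+l}=u_i$ for the $l$th product equation. Put $\nu_i=-\lambda_iy_i(u)$ for $i\le p'$, and define the other components by the first condition above. Then $w\in C$ and $\lambda>0$, and (1) and (2) hold. So $x$ is efficient.

Conversely, let $w$ certify a point $x$ of cost $0$, and put $u=u(x)$. By (3), $\langle w,\hat c(a^k)\rangle=0$ for some $k$. Applying (1) to the vectors $\hat c(a^k)+z^h$ gives $w\in C$. If $\lambda_1=0$, the conditions defining $C$ force $\lambda=0$. So we may assume that $\lambda_1=1$. Then (2) gives $\nu_i=-u_i$ for $i\le r$, and $\nu_{r+l}=-u_iu_j$ for the $l$th product equation. The conditions defining $C$ now say that $u$ lies in $[1/2,2]^r$ and solves the system. This proves hardness for both problems.

For the last assertion use the system

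$$u_1=1,\qquad u_1+u_1=u_2,\qquad u_{i+1}^2=u_i\quad(2\le i<r).$$

Here $p=4r-4$, and the optimal value $0$ is attained. At every optimal solution $x$, the rational linear function $u_r(x)$ is a root of $t^{2^{r-2}}-2$. This polynomial is irreducible by Eisenstein's criterion. □

**Remark 5.1.** On these last instances no rational point is optimal. Thus no method whose output is a basic solution of a rational linear program can be exact in general. This explains the use of (C) in Algorithm BD.

## 6. Examples

We first return to Example 2.1 to see what the perturbation does. Put $\mu=2\lambda_1-\lambda_2$ and $\tau=\nu_1+\nu_2$. The vertices $(0,0)$, $(1,0)$ and $(0,1)$ give the inequalities

$$\tau\ge0,\qquad\tau+\mu\ge0,\qquad\tau-\mu\ge0 .$$

The first follows from the other two, so the optimal vertex does not define a facet of $W$. After perturbation the inequalities become, up to terms of order $\eta^2$,

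$$\tau\ge\eta\alpha,\qquad\tau\pm\mu\ge\eta(\alpha-1).$$

The first one now defines a facet for every $\alpha$. By Lemma 3.2, some cell contains the origin together with its certificate $\lambda=(1/3,2/3)$, $\nu=0$. Algorithm BD returns the origin and the value $0$.

The second example shows that the attainment test is needed. Let

$$X=[0,1]^2,\qquad F(x)=\Big(x_1,\ \frac{-x_1}{1+x_2},\ -x_2\Big),\qquad d=(1,1).$$

If $F(y)\le F(x)$, then $y_1\le x_1$, $y_2\ge x_2$ and $y_1\ge x_1(1+y_2)/(1+x_2)$. For $x_1>0$ this forces $y=x$. For $x_1=0$ only the point $(0,1)$ is efficient. Hence

$$E(F,X)=\{x\in X\mid x_1>0\}\cup\{(0,1)\},\qquad WE(F,X)=X .$$

By Theorem 3.1, Algorithm BD returns the origin for $(WP)$. For $(P)$ it returns $f_*=0$ and reports that this value is not attained.
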